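# On the size of linear optimality tests at degenerate vertices of a linear bilevel program

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear bilevel program with $n$ variables, slacks included, is studied at a feasible vertex with $\sigma$ degenerate basic variables. For $\sigma=0$, Campêlo and Scheimberg characterize local optimality by at most $n$ sign conditions on reduced costs. It is shown that no comparably small characterization survives degeneracy. A *linear test* is any linear system in the leader's cost vector and auxiliary multipliers whose coefficients depend only on the remaining data. An exact test with $O(n^{\sigma+1})$ inequalities always exists. For every fixed $\sigma\ge2$, vertices are constructed at which the smallest exact test has $n^{(\sigma+1)/2-o(1)}$ inequalities. The lower bound needs no complexity hypothesis. It persists if the test only has to find the optimality range of one cost coefficient within a constant factor. For large fixed $\sigma$, exact semidefinite tests can also require size $n^{\Omega(\sigma)}$.

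**Keywords:** Bilevel linear programming, local optimality conditions, degeneracy, extended formulations.

## 1 Introduction

The object of this paper is the problem

$$
\begin{array}{lll}
\text{(LBP)} & \max_{x,y} & c_1^Tx+c_2^Ty\\
& \text{s.t.} & x\ge0,\quad y\in\arg\max\{d^Ty' : A_1x+A_2y'\le a,\ y'\ge0\},
\end{array}
$$

with $x\in\mathbb R^{n_1}$, $y\in\mathbb R^{n_2}$ and $a\in\mathbb R^m$. We put $n=n_1+n_2+m$.

Recognizing a local optimal solution of LBP is NP-hard [18], and so is finding one [13]. With a single leader variable, one can be found in polynomial time [17]. The parameterized complexity of the global problem is studied in [2].

Campêlo and Scheimberg [3, 4] showed that recognition is easy at a nondegenerate vertex of the constraint polyhedron. The follower's dual solutions select some columns of the simplex tableau, and the vertex is locally optimal exactly when these columns have nonpositive reduced costs. At a degenerate vertex, their condition remains sufficient under an assumption called $[\mathcal D]$. However, the algorithm of [3] stops without an answer when all selected improving columns are degenerate.

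One may hope to repair this with more columns, more tableaux or extra multipliers. In ordinary linear programming, for instance, the KKT system characterizes optimality with at most $n$ inequalities, however degenerate the vertex is. We therefore allow any linear system in the leader's cost vector and any number of multipliers. Its coefficients may depend in an arbitrary way on the constraints, the follower's objective and the vertex. We call such a system a linear test.

Let $\sigma$ be the number of degenerate basic variables. Listing the feasible edges gives an exact test with $O(n^{\sigma+1})$ inequalities. Our main result, Theorem 15, gives for each fixed $\sigma\ge2$ a family of vertices where every exact test needs

$$n^{(\sigma+1)/2-o(1)}$$

inequalities. On this family the list of feasible edges is optimal up to a factor $n^{o(1)}$. Thus two degenerate variables already exclude a test of linear size, and the worst-case exponent is determined within a factor of two. The examples satisfy $[\mathcal D]$, and their constraint matrices have entries $0,\pm1$. The bound also covers tests that are only necessary or only sufficient, provided that they are accurate within a constant factor in the sense of Definition 8.

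The hardness results above give conditional bounds on running time. We know of no earlier unconditional bound on the size of optimality conditions for LBP. Our proof uses the theory of extended formulations, which starts with Yannakakis [19]. Counting arguments [14] need far more instances than there are programs with small integer data. Lifting theorems [5, 10, 12] can be combined with our construction, as we do for semidefinite tests, but this yields an exponent that is only a small multiple of $\sigma$. Exponential bounds for explicit polytopes appear in [7, 15, 20], and polytopes whose extension complexity is almost their number of vertices appear in [11]. Here we need this last property for polytopes whose vertices have only $\sigma+1$ nonzero entries and can be singled out by a follower of linear size. We obtain it for certain linear codes, by extending a result of Hosseini and Lovett [9] on large Fourier coefficients.

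Section 2 defines the tests and gives the upper bound. Section 3 builds vertices with a prescribed set of feasible edges and includes an example. Section 4 proves the lower bounds. Section 5 states what remains open.

## 2 Basic results

### 2.1 Preliminaries

We keep the notation of [3]. Let $A=[A_1\ A_2\ I_m]$, let $z=(x,y,w)$, and define

$$Z=\{z\ge0: Az=a\},\qquad S=\{s=(0,v,u)\ge0: A_2^Tu-v=d\},\qquad S(z)=\{s\in S: s^Tz=0\}.$$

By complementary slackness, $z\in Z$ is feasible for LBP if and only if $S(z)\neq\emptyset$. We write the leader's objective as $c^Tz$ and allow any $c\in\mathbb R^n$. Costs on the slacks are removed by substituting $w=a-A_1x-A_2y$, an operation that is linear in $c$.

Throughout, $\bar z$ is a vertex of $Z$ that is feasible for LBP. Its *degeneracy* is $\sigma=m-|\operatorname{supp}\bar z|$. Given a basis $B$ of $\bar z$ with nonbasic set $N$, let $G_i$ be the simplex direction of $i\in N$. In [3] the sets

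$$N^+=\{i\in N: c^TG_i>0\},\qquad N^{+0}=\{i\in N^+: s^TG_i=0\text{ for some }s\in S(\bar z)\}$$

are used together with the assumption

$[\mathcal D]$ $\quad s^TG_i\ge0$ for all $s\in S(\bar z)$ and $i\in N$.

A nonempty $N^{+0}$ is *totally degenerate* if none of its directions allows a positive step inside $Z$.

The tangent cone of $Z$ at $\bar z$ is $T=\{g: Ag=0,\ g_j\ge0\text{ whenever }\bar z_j=0\}$. We call $g\in T$ *feasible* if $s^Tg=0$ for some $s\in S(\bar z)$. The argument of Theorems 11 and 13 in [3] applies to any generating set of $T$, as follows.

**Lemma 1** *Let the finite set $\mathcal G$ generate the cone $T$. Then $\bar z$ is locally optimal if and only if $c^Tg\le0$ for every feasible $g\in\mathcal G$.*

*Proof:* If $g$ is feasible, then $\bar z+\varepsilon g$ is feasible for LBP for small $\varepsilon>0$. This gives necessity.

Suppose that $\bar z$ is not locally optimal. Take a better feasible point $z$ so close that $\operatorname{supp}z\supseteq\operatorname{supp}\bar z$, and take $s\in S(z)$. Then $s\in S(\bar z)$, so $s^Tg\ge0$ on $T$. Write $z-\bar z$ as a positive combination of members of $\mathcal G$. Since $s^T(z-\bar z)=0$, each of these members has $s^Tg=0$. At least one has $c^Tg>0$. ■

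### 2.2 Linear tests

**Definition 2** *Fix $A$, $a$, $d$ and $\bar z$. A **linear test of size $\ell$** is a system*

$$L(c,\pi)\ge0,\qquad L'(c,\pi)=0,$$

*where $L$ and $L'$ are affine maps and $L$ takes values in $\mathbb R^\ell$. The test **accepts** $c$ if the system has a solution $\pi$. It is **exact** if it accepts precisely those $c$ for which $\bar z$ is locally optimal. In a **semidefinite test** of size $\ell$, the value $L(c,\pi)$ is a symmetric matrix of order $\ell$ that is required to be positive semidefinite.*

Equations and multipliers are not counted, and neither is the work needed to find $L$ and $L'$.

**Property 3** *A feasible vertex of degeneracy $\sigma$ has an exact linear test of size at most $\binom{n-m+\sigma}{\sigma+1}$.*

*Proof:* The cone $T$ is pointed, and it is cut out of a space of dimension $n-m$ by $n-m+\sigma$ inequalities. Each extreme ray is determined by $n-m-1$ tight inequalities. Apply Lemma 1 to the extreme rays. ■

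**Remark 4** *The condition $N^{+0}=\emptyset$ of [3] is a linear test of size at most $n-m$. For $\sigma=0$ it is the test of Property 3. The equilibrium characterization in Theorem 5 of [3] is also a linear test, with one KKT system for each vertex of $S(\bar z)$. Disjunctions do not help. Suppose that $\bar z$ is locally optimal exactly when at least one of several tests accepts, say one test for each basis, and let their sizes be $\ell_j$. The set of such $c$ is closed and convex by Lemma 1. Hence Balas's convex hull formulation [1] is a single exact test of size at most $\sum_j(\ell_j+1)$.*

The *nonnegative rank* of a matrix is the least number of nonnegative rank-one matrices that sum to it. Its *psd rank* is the least order of positive semidefinite matrices $P_i,P_j'$ such that its entries are $\operatorname{tr}(P_iP_j')$. The next lemma is the usual factorization argument [19].

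**Lemma 5** *Let a linear (semidefinite) test of size $\ell$ accept the vectors $c^j$. Let the affine functions $\varphi_i$ be nonnegative at all accepted vectors. Then the matrix $(\varphi_i(c^j))$ has nonnegative (psd) rank at most $\ell+1$.*

*Proof:* By Farkas' lemma, $\varphi_i(c)=\langle Y_i,L(c,\pi)\rangle+\kappa_i$ on the solution set of the test, for some $Y_i\ge0$ and $\kappa_i\ge0$. Evaluate this identity at solutions $(c^j,\pi^j)$.

In the semidefinite case, first restrict $(c,\pi)$ to the affine hull of the solution set. Then compress $L$ to the range of its value at a relative interior point. Slater's condition now holds, and conic duality gives the same identity with $Y_i\succeq0$. ■

## 3 Vertices with prescribed feasible edges

Let a finite set $\Omega$ be partitioned into nonempty blocks $\Omega_1,\dots,\Omega_k$, where $k\ge2$. A *word* is a tuple $\alpha\in\Omega_1\times\dots\times\Omega_k$. Consider a system with $m_0$ rows

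$$E\xi+F\rho\ge e,\qquad \xi\in\mathbb R_+^\Omega,\quad\rho\in\mathbb R_+^{n_0},\tag{1}$$

where $e\le0$. We say that it *describes* the set

$$X=\{\alpha: (1)\text{ has a solution with }\xi_{\alpha_i}\ge1\text{ for all }i\},$$

which we assume to be nonempty. For $f\in\mathbb R^\Omega_+$, put

$$f(\alpha)=\sum_{i=1}^kf_{\alpha_i},\qquad \tau^*(f)=\min_{\alpha\in X}f(\alpha).$$

We place (1) inside the follower's dual. Let

$$H=\begin{bmatrix}I&I&0\\0&E&F\end{bmatrix},\qquad d_0=\begin{bmatrix}\mathbf 1\\ e\end{bmatrix}.$$

Let $J$ index the columns of $H$, and identify the first $|\Omega|$ columns with $\Omega$. The leader chooses $x\in\mathbb R_+^J$. The follower chooses $y\ge0$ and a scalar $t\ge0$ so as to maximize $d_0^Ty$, subject to the nonnegativity of the slacks

$$
\begin{aligned}
w&=x-\mathbf 1-H^Ty,\\
h_i&=1-t+\textstyle\sum_{j\in\Omega_i}w_j\qquad(i=1,\dots,k),\\
h_0&=|J|+1-\mathbf 1^Tx-\mathbf 1^Ty.
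\end{aligned}\tag{2}
$$

Here $Z$ is bounded and $n=5|\Omega|+2n_0+m_0+k+2$. Let $\bar z$ be the point with $x=\mathbf 1$, $y=0$ and $t=1$. For $\tau\ge0$ and $f\in\mathbb R_+^\Omega$, define a leader's objective by

$$c(\tau,f)^Tz=\tau t-\sum_{j\in\Omega}f_jw_j .$$

**Theorem 6** *In problem (2):* **(1)** *The point $\bar z$ is a feasible vertex of degeneracy $k-1$, with a basis satisfying $[\mathcal D]$.* **(2)** *It has an exact linear test of size at most $|X|+n$.* **(3)** *It is locally optimal for $c(\tau,f)$ if and only if $\tau\le\tau^*(f)$.*

*Proof:* (1) The variables $y,w,h_1$ are coordinates on $\{Az=a\}$, and they vanish at $\bar z$. So $\bar z$ is a vertex, with basic variables $x,t,h_0,h_2,\dots,h_k$. Among these, exactly $h_2,\dots,h_k$ are zero.

Let $s\in S(\bar z)$. Since $h_0=1$ at $\bar z$, the multiplier of $h_0$ vanishes. Since $t=1$ and $t$ has zero cost for the follower, the multipliers of $h_1,\dots,h_k$ sum to zero, so they also vanish. Hence $S(\bar z)$ corresponds to the vectors $u\ge0$ with $v=Hu-d_0\ge0$, and

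$$s^Tz=u^Tw+v^Ty .$$

Writing $u=(u_\Omega,\xi,\rho)$, the inequality $Hu\ge d_0$ says that $u_\Omega+\xi\ge\mathbf 1$ and that (1) holds. The vector $u=(\mathbf 1,0,0)$ qualifies, so $\bar z$ is feasible. Every $s\in S(\bar z)$ vanishes on the basis, whence $s^TG_i=s_i\ge0$.

(2) Describe a direction by its components $(g_y,g_w,g_t)$. Then $T$ is given by

$$g_y\ge0,\qquad g_w\ge0,\qquad g_t\le W_i:=\sum_{j\in\Omega_i}g_{w_j}\quad(i=1,\dots,k).$$

For a word $\alpha$, let $g^\alpha$ have $g_t=1$, $g_y=0$, and $g_w$ equal to the indicator of $\{\alpha_1,\dots,\alpha_k\}$. We claim that $T$ is generated by the $g^\alpha$, the unit directions of $y$ and $w$, and the negative unit direction of $t$.

The claim is clear for $g\in T$ with $g_t\le0$. If $g_t>0$, choose a random word by taking $\alpha_i=j$ with probability $g_{w_j}/W_i$. Then $g-g_t\,\mathbb E\,g^\alpha$ has zero $t$-component and nonnegative $y$- and $w$-components. This proves the claim.

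Now $s^Tg^\alpha=\sum_iu_{\alpha_i}$. This vanishes for some $s\in S(\bar z)$ if and only if (1) has a solution with all $\xi_{\alpha_i}\ge1$. So $g^\alpha$ is feasible if and only if $\alpha\in X$. There are at most $n$ other generators, and Lemma 1 applies.

(3) We have $c(\tau,f)^Tg^\alpha=\tau-f(\alpha)$. The objective is nonpositive on the other generators. Apply Lemma 1 again. ■

**Remark 7** *These vertices belong to the case left undecided in [3]. Let $\bar s$ correspond to $u=(\mathbf 1,0,0)$. On $Z$ we have $t-1\le\sum_{j\in\Omega}w_j\le\bar s^Tz$. So $\bar z$ maximizes $c(\tau,f)^Tz-M\bar s^Tz$ for all $M\ge\tau$, and $(\bar z,\bar s)$ is an equilibrium point in the sense of [3]. In the above basis, only variables $w_j$ with $j\in\Omega_1$ can have a positive reduced cost, and raising one of them makes $h_2$ negative. Hence $N^{+0}$ is totally degenerate whenever it is nonempty.*

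By Theorem 6, the nonnegative values of $\tau$ for which $\bar z$ is locally optimal form the interval $[0,\tau^*(f)]$. We shall also allow tests that find this range only roughly.

**Definition 8** *Let $K\ge1$. A test for (2) at $\bar z$ is **$K$-approximate** if, for all $\tau\ge0$ and $f\ge0$, it accepts $c(\tau,f)$ when $\tau\le\tau^*(f)/K$ and rejects it when $\tau>K\tau^*(f)$.*

Every exact test is $1$-approximate.

**Corollary 9** *Suppose that a $K$-approximate linear (semidefinite) test of size $\ell$ exists. Let $\mathcal F$ be a finite family in $\mathbb R_+^\Omega$, and let $0\le\tau_f\le\tau^*(f)$ for $f\in\mathcal F$. Then the matrix*

$$\big(f(\alpha)-\tau_f/K^2\big)_{\alpha\in X,\ f\in\mathcal F}$$

*has nonnegative (psd) rank at most $\ell+n$.*

*Proof:* Substitute $c=c(\tau,f)$ and add the constraints $\tau\ge0$, $f\ge0$. This gives a test on $(\tau,f)$ of size $\ell+|\Omega|+1<\ell+n$. It accepts the pairs $(\tau_f/K,f)$. For $\alpha\in X$, the function $f(\alpha)-\tau/K$ is nonnegative at all accepted pairs. Apply Lemma 5. ■

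### 3.1 Numerical example

Take $k=3$, $\Omega_i=\{(i,0),(i,1)\}$ and $X=\{000,011,101,110\}$. This set is described by the four inequalities $\sum_i\xi_{i,\alpha_i}\le2$, one for each word $\alpha$ of odd weight. We get $n=39$ and $\sigma=2$.

Let $\tau=1/2$ and $f_{1,0}=f_{2,1}=f_{3,1}=1$, with the other entries of $f$ equal to zero. The words of $X$ have costs $1,3,1,1$, so $\bar z$ is locally optimal. The only improving edge is $g^{100}$, which is not feasible. The tableau gives $N^+=N^{+0}=\{w_{1,1}\}$, a totally degenerate set.

Now exchange the values of $f_{3,0}$ and $f_{3,1}$. The sets $N^+$ and $N^{+0}$ do not change, but $g^{101}$ becomes a feasible improving edge. What separates the two cases is a parity condition across the blocks. The next section imposes many such conditions at once.

## 4 Lower bounds

Fix $k\ge3$ and a prime $p>k^2$, and let $\omega=\exp(2\pi\mathrm i/p)$. Let $V=\mathbb F_p^{2b}$ and $q=|V|$, where $b$ tends to infinity. The standard dot product on $V$ or $V^k$ is written $\langle\cdot,\cdot\rangle$. Constants may depend on $k$ and $p$, but never on $b$.

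### 4.1 A family of codes

For $\gamma\in\mathbb F_p^k$ and $\alpha\in V^k$, put $\gamma\circ\alpha=(\gamma_1\alpha_1,\dots,\gamma_k\alpha_k)$. Call $\gamma$ *balanced* if no value occurs in more than $k/2$ of its entries.

**Lemma 10** *If $p^b>2kp^k$, there is a subspace $X\subset V^k$ with $|X|=q^{k/2}$ such that $\gamma\circ\alpha\notin X$ for every balanced $\gamma$ and every nonzero $\alpha\in X$.*

*Proof:* Identify $V$ with $\mathbb K^2$, where $\mathbb K$ is the field with $p^b$ elements. Then $\gamma$ acts on $V^k=\mathbb K^{2k}$ as a diagonal matrix $\Delta_\gamma$. For a $k\times2k$ matrix $Y$ of indeterminates, let

$$P_\gamma(Y)=\det\begin{bmatrix}Y\\ Y\Delta_\gamma\end{bmatrix}.$$

If $\gamma$ is balanced, no value occurs more than $k$ times on the diagonal of $\Delta_\gamma$. Order the positions so that equal values are consecutive. Positions $j$ and $j+k$ then carry different values. Taking the $j$-th row of $Y$ to be the indicator of $\{j,j+k\}$ gives $P_\gamma(Y)\ne0$.

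So the product of the $P_\gamma$ over all balanced $\gamma$ is a nonzero polynomial of degree at most $2kp^k<|\mathbb K|$. Choose $Y$ over $\mathbb K$ at which it does not vanish, and let $X$ be the row space of $Y$. Balanced vectors exist, so $Y$ has rank $k$ and $|X|=p^{bk}$. A nonzero $\alpha\in X$ with $\gamma\circ\alpha\in X$ would give a linear dependence among the rows of $Y$ and $Y\Delta_\gamma$. ■

Fix such an $X$, let $X^\perp$ be its orthogonal complement over $\mathbb F_p$, and put

$$Q=|X|=|X^\perp|=q^{k/2}.$$

Regard $X$ as a set of words with blocks $\Omega_i=\{i\}\times V$. We describe it by the relaxation used in linear programming decoding [6].

Let $\lambda^1,\dots,\lambda^{bk}$ be a basis of $X^\perp$, and let $\Pi_\theta=\{\zeta\in\mathbb F_p^k:\sum_i\zeta_i=\theta\}$. With variables $\rho_{l,\zeta}\ge0$ for $l\le bk$ and $\zeta\in\Pi_0$, require

$$\sum_{v\in V}\xi_{i,v}\le1,\qquad \sum_{v:\,\langle\lambda_i^l,v\rangle=\theta}\xi_{i,v}=\sum_{\zeta\in\Pi_0:\,\zeta_i=\theta}\rho_{l,\zeta}\qquad(i\le k,\ l\le bk,\ \theta\in\mathbb F_p).\tag{3}$$

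After each equation is split into two inequalities, this has the form (1).

If $\xi_{i,\alpha_i}\ge1$ for all $i$, then $\xi$ is the indicator of $\alpha$. The equations then say that each $\rho_{l,\cdot}$ is a unit mass at $(\langle\lambda^l_i,\alpha_i\rangle)_{i\le k}$. This is possible if and only if all these vectors lie in $\Pi_0$, that is, if and only if $\alpha\in X$. So (3) describes $X$.

Here $n_0$ and $m_0$ are $O(\log q)$. The corresponding problem (2) therefore has

$$n=5kq+O(\log q),\tag{4}$$

and the entries of $A_1$, $A_2$ and $d$ lie in $\{0,\pm1\}$.

### 4.2 Large Fourier coefficients

The characters of $X^\perp$ are the maps $\lambda\mapsto\omega^{\langle\nu,\lambda\rangle}$ with $\nu\in V^k/X$. For nonempty $\Lambda\subseteq X^\perp$, define

$$\hat\Lambda(\nu)=\mathbb E_{\lambda\in\Lambda}\,\omega^{\langle\nu,\lambda\rangle},\qquad \operatorname{Spec}_\theta(\Lambda)=\{\nu\in V^k/X:|\hat\Lambda(\nu)|\ge\theta\}.$$

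For $0<\theta\le1$, this set is symmetric and contains $0$. Parseval's identity gives

$$|\Lambda|\,|\operatorname{Spec}_\theta(\Lambda)|\le Q/\theta^2.\tag{5}$$

We need almost the same bound for the sumset $r\operatorname{Spec}_\theta(\Lambda)$, which consists of all sums of $r$ elements of $\operatorname{Spec}_\theta(\Lambda)$. For $r=2$, Hosseini and Lovett [9] obtained it after passing to a large subset of $\Lambda$. The next two lemmas follow their plan and treat every $r$.

**Lemma 11** *Let $0<\delta<1$ and $\emptyset\ne\Sigma\subseteq V^k/X$. Put $\mathcal E(\Lambda)=\mathbb E_{\mu\in\Sigma}|\hat\Lambda(\mu)|^2$. Every nonempty $\Lambda\subseteq X^\perp$ has a subset $\Lambda'$ with $|\Lambda'|\ge(\delta/(2p))^{2/\delta}|\Lambda|$ and $\mathcal E(\Lambda')\ge\mathcal E(\Lambda)$ such that*

$$\mathbb E_{\mu\in\Sigma}\big|\hat\Lambda'(\nu+\mu)-\hat\Lambda'(\nu)\hat\Lambda'(\mu)\big|^2\le\delta\qquad\text{for all }\nu.\tag{6}$$

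*Proof:* Suppose that $\Lambda$ violates (6) at $\nu$. Split it into the nonempty sets $\Lambda_j=\{\lambda\in\Lambda:\langle\nu,\lambda\rangle=j\}$, $j\in\mathbb F_p$, with relative sizes $\pi_j$. Then

$$\hat\Lambda(\nu+\mu)-\hat\Lambda(\nu)\hat\Lambda(\mu)=\sum_j\pi_j\,\omega^j\big(\hat\Lambda_j(\mu)-\hat\Lambda(\mu)\big).$$

By the Cauchy–Schwarz inequality, the squared modulus of this sum is at most $\sum_j\pi_j|\hat\Lambda_j(\mu)|^2-|\hat\Lambda(\mu)|^2$. Averaging over $\mu$ gives

$$\sum_j\pi_j\big(\mathcal E(\Lambda_j)-\mathcal E(\Lambda)\big)>\delta .$$

Since $0\le\mathcal E\le1$, the terms with $\pi_j<\delta/(2p)$ contribute at most $\delta/2$. So some $j$ has $\pi_j\ge\delta/(2p)$ and $\mathcal E(\Lambda_j)>\mathcal E(\Lambda)+\delta/2$. Replace $\Lambda$ by $\Lambda_j$ and repeat. There are at most $2/\delta$ replacements. ■

**Lemma 12** *Let $r\ge2$, $0<\eta\le1$ and $\varepsilon>0$. There is a constant $C_0$ such that every nonempty $\Lambda\subseteq X^\perp$ has a subset $\Lambda'$ with*

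$$|\Lambda'|\ge|\Lambda|/C_0\qquad\text{and}\qquad|\Lambda'|\,\big|r\operatorname{Spec}_\eta(\Lambda')\big|\le C_0\,Q^{1+\varepsilon}.$$

*Proof:* Put $R=\lceil r/\varepsilon\rceil$, $\theta_0=1$ and $\Lambda_0=\Lambda$. Define

$$\theta_{l+1}=\frac{\eta\theta_l^2}{8},\qquad\delta_l=\frac{\theta_l^2\theta_{l+1}^2}{32r},\qquad\Sigma_l=\operatorname{Spec}_{\theta_l}(\Lambda_l),$$

where $\Lambda_{l+1}$ is obtained by applying Lemma 11 to $\delta_l$, $\Sigma_l$ and $\Lambda_l$.

As $1\le|\Sigma_l|\le Q$ for all $l$, some $l<R$ satisfies $|\Sigma_{l+1}|\le Q^{1/R}|\Sigma_l|$. Fix this $l$, and write $\theta=\theta_l$, $\Lambda'=\Lambda_{l+1}$ and $\phi=\hat\Lambda'$. The ratio $|\Lambda|/|\Lambda'|$ is bounded by a constant.

Let $\Sigma'=\{\mu\in\Sigma_l:|\phi(\mu)|\ge\theta/2\}$, which is symmetric. The mean of $|\phi|^2$ over $\Sigma_l$ is at least $\theta^2$, so

$$|\Sigma'|\ge\theta^2|\Sigma_l|/2 .$$

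Call a pair $(\nu,\mu)$ *good* if $|\phi(\nu+\mu)-\phi(\nu)\phi(\mu)|\le\theta_{l+1}/2$. Every pair $(\nu,0)$ is good. For fixed $\nu$ and uniform $\mu\in\Sigma'$, inequality (6) and Markov's inequality show that $(\nu,\mu)$ fails to be good with probability at most

$$\frac{2}{\theta^2}\cdot\frac{4\delta_l}{\theta_{l+1}^2}=\frac1{4r}.$$

Take any $\nu_1,\dots,\nu_r\in\operatorname{Spec}_\eta(\Lambda')$. Choose $\mu_1,\dots,\mu_{r-1}\in\Sigma'$ uniformly and independently, and set $\mu_0=\mu_r=0$. With probability at least $1/2$, all the $2r$ pairs

$$(\nu_j,\,-\mu_{j-1}),\qquad(\nu_j-\mu_{j-1},\,\mu_j)\qquad(j=1,\dots,r)$$

are good. In that event, $\nu_j'=\nu_j-\mu_{j-1}+\mu_j$ satisfies

$$|\phi(\nu'_j)|\ge\eta\theta^2/4-\theta_{l+1}=\theta_{l+1},$$

so $\nu_j'\in\Sigma_{l+1}$ for all $j$. Moreover, $\sum_j\nu_j'=\sum_j\nu_j$, and different choices of the $\mu_j$ give different tuples $(\nu_j')$.

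Hence each element of $r\operatorname{Spec}_\eta(\Lambda')$ is the sum of at least $|\Sigma'|^{r-1}/2$ different tuples in $\Sigma_{l+1}^r$. It follows that

$$\big|r\operatorname{Spec}_\eta(\Lambda')\big|\le\frac{2|\Sigma_{l+1}|^r}{|\Sigma'|^{r-1}}\le2\left(\frac2{\theta^2}\right)^{r-1}Q^{\varepsilon}\,|\Sigma_{l+1}| .$$

Finally, (5) gives $|\Lambda'|\,|\Sigma_{l+1}|\le Q/\theta_{l+1}^2$. ■

### 4.3 The size of linear tests

For $\lambda\in X^\perp$ and $\beta\in\Pi_1$, define $f^{\lambda,\beta}\in\{0,1\}^\Omega$ by

$$f^{\lambda,\beta}_{i,v}=1\iff\langle\lambda_i,v\rangle+\beta_i\ne0 .$$

For $\alpha\in X$, let $\zeta=\zeta(\alpha,\lambda,\beta)$ have entries $\zeta_i=\langle\lambda_i,\alpha_i\rangle+\beta_i$. Since $\langle\lambda,\alpha\rangle=0$, we have $\zeta\in\Pi_1$. Therefore

$$f^{\lambda,\beta}(\alpha)=|\zeta|\ge1,\tag{7}$$

where $|\zeta|$ is the number of nonzero entries. Counting the violated equations of an inconsistent system is a device also used in [7].

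As in [5, 12], we use a signed density under which no equation appears to be violated. Let $\Theta$ be the set of $\gamma\in\mathbb F_p^k$ with more than $k/2$ zero entries, and put

$$\Phi(\zeta)=\sum_{\gamma\in\Theta}\omega^{\gamma\cdot\zeta}.$$

This function is real, because $\Theta=-\Theta$, and $|\Phi|\le p^k$.

**Lemma 13** *If $\zeta$ is uniform on $\Pi_1$, then $\mathbb E\,\Phi(\zeta)=1$ and $\mathbb E\big[\Phi(\zeta)\,|\zeta|\big]=0$.*

*Proof:* We have $\mathbb E\,\omega^{\gamma\cdot\zeta}=0$ unless all entries of $\gamma$ are equal. The only such vector in $\Theta$ is $0$, which gives the first identity.

Let $\mathbf e_i$ be the $i$-th unit vector. Then

$$\mathbb E\big[\Phi(\zeta)\,\mathbf 1_{\{\zeta_i=0\}}\big]=\frac1p\sum_{\theta\in\mathbb F_p}\sum_{\gamma\in\Theta}\mathbb E\,\omega^{(\gamma-\theta\mathbf e_i)\cdot\zeta}.$$

Since $k\ge3$, each $\gamma\in\Theta$ has at least two zero entries. So $\gamma-\theta\mathbf e_i$ has all entries equal only if it is zero. Also $\theta\mathbf e_i\in\Theta$ for every $\theta$. The right-hand side is therefore $1$. The second identity follows from $|\zeta|=\sum_i(1-\mathbf 1_{\{\zeta_i=0\}})$. ■

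The main step is to show that $\Phi$ is almost nonnegative on average over every product set with substantially more than $Q$ elements.

**Lemma 14** *Let $0<\delta\le1$ and $\varepsilon>0$. There is a constant $C$ such that, for all $X'\subseteq X$, $\Lambda\subseteq X^\perp$ and $\beta\in\Pi_1$,*

$$\sum_{\alpha\in X'}\sum_{\lambda\in\Lambda}\big(\Phi(\zeta(\alpha,\lambda,\beta))+\delta\big)\ge-C\,Q^{1+\varepsilon}.$$

*Proof:* Put $\eta=\delta/p^k$ and $r=kp$. Apply Lemma 12 with $\varepsilon/2$, remove the resulting subset from $\Lambda$, and repeat. This partitions $\Lambda$ into at most $1+C_0\ln Q$ parts $\Lambda'$, each satisfying

$$|\Lambda'|\,\big|r\operatorname{Spec}_\eta(\Lambda')\big|\le C_0Q^{1+\varepsilon/2}.\tag{8}$$

Fix a part $\Lambda'$. For $\alpha\in X$, reading $\gamma\circ\alpha$ modulo $X$, we have

$$\mathbb E_{\lambda\in\Lambda'}\,\Phi(\zeta(\alpha,\lambda,\beta))=\sum_{\gamma\in\Theta}\omega^{\gamma\cdot\beta}\,\hat\Lambda'(\gamma\circ\alpha).\tag{9}$$

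Let $U_\alpha\subseteq\mathbb F_p^k$ be the span of all $\gamma$ with $|\hat\Lambda'(\gamma\circ\alpha)|\ge\eta$. Call $\alpha$ *exceptional* if $U_\alpha$ contains a balanced vector.

We first count the exceptional words. Each $\gamma\in U_\alpha$ is a sum of at most $r$ of the spanning vectors, with repetitions allowed. Hence $\gamma\circ\alpha\in r\operatorname{Spec}_\eta(\Lambda')$. For balanced $\gamma$, the map $\alpha\mapsto\gamma\circ\alpha$ from $X$ to $V^k/X$ is injective, by Lemma 10. So there are at most $p^k|r\operatorname{Spec}_\eta(\Lambda')|$ exceptional words. By (8), their total contribution on $\Lambda'$ is at least $-p^{2k}C_0Q^{1+\varepsilon/2}$.

Now let $\alpha$ be nonexceptional. For each pair $i<j$, the equation $\gamma_i=\gamma_j$ holds either on all of $U_\alpha$ or on a fraction $1/p$ of it. Since $p>k^2$, some $\gamma^*\in U_\alpha$ satisfies only those equations that hold on all of $U_\alpha$. This vector is not balanced, so it is constant on a set $I$ of more than $k/2$ positions. Consequently, every $\gamma\in U_\alpha$ is constant on $I$.

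Any two sets of more than $k/2$ positions intersect. Therefore

$$U_\alpha\cap\Theta=\{\gamma\in U_\alpha:\gamma_i=0\text{ for all }i\in I\},$$

which is a subspace. The sum of $\omega^{\gamma\cdot\zeta}$ over a subspace is nonnegative for every $\zeta$. So the terms of (9) with $\gamma\in U_\alpha$ have a nonnegative sum. Each remaining term has modulus less than $\eta$. Thus (9) is at least $-p^k\eta=-\delta$, and $\alpha$ makes a nonnegative contribution.

Summing over the parts completes the proof, since $\ln Q=O(Q^{\varepsilon/2})$. ■

**Theorem 15** *Fix $\sigma\ge2$. There is a sequence of problems of the form (2), with $n\to\infty$, in which $Z$ is bounded, $A_1,A_2,d$ have entries in $\{0,\pm1\}$, and $\bar z$ has degeneracy $\sigma$ and a basis satisfying $[\mathcal D]$, such that:*

**(1)** *The vertex $\bar z$ has an exact linear test of size $O(n^{(\sigma+1)/2})$.*

**(2)** *For all $\varepsilon>0$ and $K\ge1$, once $n$ is large enough, every $K$-approximate linear test has size at least $n^{(\sigma+1)/2-\varepsilon}$. In particular, this holds for every exact linear test.*

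*Proof:* Take $k=\sigma+1$ and the problems of subsection 4.1. Their stated properties and assertion (1) follow from Theorem 6 and (4).

For assertion (2), we may assume $\varepsilon<1/2$. Let a $K$-approximate test have size $\ell$, and put $\kappa=K^{-2}$. By (7) and Corollary 9 with $\tau_f=1$, the matrix

$$\Psi(\alpha;\lambda,\beta)=|\zeta(\alpha,\lambda,\beta)|-\kappa$$

is a sum of at most $\ell+n$ nonnegative rank-one matrices. We apply the hyperplane separation argument of [15] with the weights

$$W(\alpha;\lambda,\beta)=\Phi(\zeta(\alpha,\lambda,\beta))+\frac{\kappa}{2k}.$$

For fixed $\alpha$ and $\lambda$, the vector $\zeta$ runs once through $\Pi_1$ as $\beta$ does. By Lemma 13 and the bound $\Psi\le k$,

$$\sum W\Psi\le Q^2p^{k-1}\left(-\kappa+\frac\kappa2\right)=-\frac\kappa2\,Q^2p^{k-1}.\tag{10}$$

Each rank-one summand has entries at most $k$. It can therefore be written as $k\,\varphi(\alpha)\psi(\lambda,\beta)$, with $\varphi$ and $\psi$ taking values in $[0,1]$. The bilinear form $\sum W\varphi\psi$ attains its minimum over such functions at a pair of $0/1$ functions. For this pair, apply Lemma 14 separately to each $\beta$, with $\delta=\kappa/(2k)$ and with $\varepsilon/k$ in place of $\varepsilon$. We obtain

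$$\sum W\Psi\ge-(\ell+n)\,k\,p^{k-1}\,C\,Q^{1+\varepsilon/k}.$$

Comparison with (10) gives

$$\ell+n\ge\frac{\kappa}{2kC}\,Q^{1-\varepsilon/k}=\frac{\kappa}{2kC}\,q^{(k-\varepsilon)/2}.$$

Since $n=\Theta(q)$ and $(k-\varepsilon)/2>1$, it follows that $\ell\ge n^{k/2-\varepsilon}$ for large $n$. ■

Theorem 15 also limits one-sided conditions. A smaller linear test that is sufficient for local optimality must reject some objective with $\tau\le\tau^*(f)/K$. A smaller linear test that is necessary must accept some objective with $\tau>K\tau^*(f)$.

### 4.4 Semidefinite tests and unbounded degeneracy

Theorem 6 also transfers known lower bounds to LBP. The *sos degree* of a nonnegative function on $\{0,1\}^r$ is the least $D$ such that the function is a sum of squares of polynomials of degree at most $D/2$. We use three published facts.

(F1) [8, 16] There are constants $\Delta,\varepsilon_0>0$ such that, for all large $r$, some inconsistent system over $\mathbb F_2$ has the following properties. It has $r$ unknowns and at most $\Delta r$ equations, each on three unknowns. Some linear functional on functions on $\{0,1\}^r$ takes the value $1$ at the constant $1$, is nonnegative on squares of polynomials of degree at most $\varepsilon_0r/2$, and vanishes on the violation indicator of each equation.

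(F2) [12, Theorem 1.8] Let $\varphi:\{0,1\}^r\to\mathbb R_+$ have sos degree $D+2$. Consider the matrix $(\varphi(\beta_I))$, indexed by the $r$-subsets $I$ of $\{1,\dots,q\}$ and by $\beta\in\{0,1\}^q$. For fixed $\varphi$, its psd rank is $\Omega((q/\log q)^{D/4})$.

(F3) [7] There are bounded-degree graphs on $k$ nodes such that the slack matrix of the stable set polytope has nonnegative rank $2^{\Omega(k/\log k)}$.

**Corollary 16** *There is an absolute constant $\kappa_0>0$ with the following property. For every sufficiently large fixed $\sigma$, there are problems (2) with $n\to\infty$ and degeneracy $\sigma$ whose exact semidefinite tests have size at least $n^{\kappa_0\sigma}$.*

*Proof:* Put $k=\sigma+1$ and $r=\lfloor k/\Delta\rfloor$. Take the system of (F1), and repeat equations until there are exactly $k$. Let $\varphi\ge0$ be the number of violated equations minus one. The functional of (F1) takes the value $-1$ at $\varphi$, so the sos degree of $\varphi$ exceeds $\varepsilon_0r$.

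Let $\Omega_i=\{i\}\times\{1,\dots,q\}^3$, and require $\sum_v\xi_{i,v}\le1$. Whenever unknown $j$ occupies position $h$ of equation $i$, require also

$$\sum_{v:\,v_h=l}\xi_{i,v}=\rho_{j,l}\qquad(l=1,\dots,q).$$

The words described are exactly those induced by labelings $\psi:\{1,\dots,r\}\to\{1,\dots,q\}$ of the unknowns, and $n=O(q^3)$.

For $\beta\in\{0,1\}^q$, let $f_{i,v}=1$ if $(\beta_{v_1},\beta_{v_2},\beta_{v_3})$ violates equation $i$, and let $f_{i,v}=0$ otherwise. The word induced by $\psi$ has $f(\alpha)-1=\varphi(\beta\circ\psi)\ge0$. The increasing labelings give the matrix of (F2). By Corollary 9,

$$\ell+n=\Omega\big((q/\log q)^{(\varepsilon_0r-2)/4}\big),$$

and the claim follows. ■

**Corollary 17** *If the degeneracy is not restricted, there are problems (2) whose exact linear tests have size $2^{\Omega(n/\log n)}$.*

*Proof:* Take a graph from (F3), with blocks $\Omega_i=\{(i,0),(i,1)\}$. Require $\xi_{i,1}+\xi_{j,1}\le1$ for each edge $ij$. Then $X$ is the family of stable sets, and $n=O(k)$. The slack of any facet is a sum of functions of the single coordinates $\alpha_i$, and its minimum over $X$ is zero. After adding a constant on each block, it takes the form $f(\alpha)-\tau^*(f)$ with $f\ge0$. Apply Corollary 9 with $K=1$ and $\tau_f=\tau^*(f)$. ■

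## 5 Concluding remarks

The tableau condition of [3] is an exact test of linear size when $\sigma=0$. For fixed $\sigma\ge2$, the worst-case size of the smallest exact linear test lies between $n^{(\sigma+1)/2-o(1)}$ and $O(n^{\sigma+1})$. In particular, no choice of bases, directions or multipliers gives exact tests of size $C(\sigma)\,n^{O(1)}$, even under assumption $[\mathcal D]$. By Corollary 16, semidefinite multipliers do not give them either.

These are bounds on systems that are fixed before the leader's objective is known. They do not bound the running time of arbitrary algorithms. They are also asymptotic, and the constants produced by Lemma 12 are very large.

Two questions remain. We have not closed the factor of two in the worst-case exponent. By Theorem 15(1), a better lower bound would need different examples. We also leave open the case $\sigma=1$, where Property 3 gives a test of quadratic size and our argument gives no superlinear bound.
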